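\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}

\title{One-Facility Location Games with Entrance Fees: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the entrance fee model of Ma, Xiao, Bai and Khoussainov, an agent on the line pays her distance to the facility plus a fee that depends on where the facility is built. Their main theorem concerns the mechanism that builds at the median agent's optimal location, assuming that optimal locations exist. It is group strategyproof, it approximates the total cost within $3-4/(r_e+1)$, where $r_e$ is the ratio of the largest fee to the smallest, and no deterministic strategyproof mechanism beats $3$ on all instances. We prove each of these statements in a few lines. Our lower bound is also sharper: for every value of $r_e$ and every even number of agents, it equals the upper bound on a suitable fee function. The same arguments give short proofs of their other theorems on one-facility mechanisms.
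\end{abstract}

\section{Introduction}

A facility location mechanism asks agents on the real line for their positions and then decides where to build. It should keep the agents' costs low and give no agent a reason to lie. When cost is distance, Moulin \cite{moulin} showed that median rules have the second property, and Procaccia and Tennenholtz \cite{pt} determined the best approximation ratios for one facility. Feldman, Fiat and Golomb \cite{ffg} allowed the facility only at given candidate locations. There the best ratio for the total cost is $3$ for deterministic mechanisms and $2$ for randomized ones. Tang et al.\ \cite{tang} and Walsh \cite{walsh} treated the maximum cost under such constraints.

\smallskip\noindent
\textbf{Facility location games with entrance fees.}
Ma, Xiao, Bai and Khoussainov \cite{ma} introduced a model containing both settings. A facility at $\ell$ charges every agent a fee $e(\ell)$ on top of her distance. Their bounds depend on the ratio $r_e$ of the largest fee to the smallest. We take their main theorem to be their analysis of the median mechanism (Theorems 1--3 of \cite{ma}), and we prove it in the following form. As in \cite{ma}, every position is assumed to have an optimal facility location.

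\begin{maintheorem}
The mechanism that builds one facility at the median agent's optimal location is group strategyproof, and its approximation ratio for the total cost is at most $3-\frac{4}{r_e+1}$. For every $\alpha\in[1,\infty]$ there is a fee function with $r_e=\alpha$ on which no deterministic strategyproof mechanism for two agents has a smaller ratio.
\end{maintheorem}

\noindent
\textbf{Contribution.}
The proof in \cite{ma} uses four structural lemmas about optimal locations. Its approximation analysis introduces virtual facilities, relocates the optimum, and reduces to a worst-case profile. Its lower bound uses three profiles and a specially tuned fee. We replace these steps as follows.
\begin{itemize}
\item \emph{Strategyproofness.} The positions that prefer one location to another form a half-line, so it suffices to count the reports in that half-line.
\item \emph{Upper bound.} Let $C$ be the median agent's optimal cost and $E$ the fee at any competing location. Per agent, the mechanism loses at most $C-E$, and the competitor costs at least $(C+E)/2$.
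\item \emph{Lower bound.} Place two agents on either side of the midpoint of two cheap locations. One of them is denied her optimal location, and a single misreport finishes the proof.
\end{itemize}
The Main Theorem is Theorems \ref{t:gsp}--\ref{t:lb} below, and their proofs use no result of \cite{ma} or of any other paper. Proposition \ref{p:n} then gives the exact ratio for every number of agents. We also reprove the remaining theorems of \cite{ma} on one-facility mechanisms. The numbering is chosen so that our Theorem $j$ implies their Theorem $j$; Table \ref{tab} lists the bounds. We do not treat their algorithmic or two-facility results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|c|c|}
\hline
Thm. & Bound & Ma et al.\ \cite{ma} & This paper\\
\hline
\ref{t:ub} & Total cost, deterministic, upper & $3-\frac{4}{r+1}$ & same\\
\ref{t:lb} & Total cost, deterministic, lower & $3-\frac{16}{r+5+\sqrt{r^2+10r-7}}$ & $3-\frac{4}{r+1}$\\
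\ref{t:rd} & Total cost, randomized, upper & $3-\frac2n$ & same\\
\ref{t:tcinf} & Total cost, randomized, lower, infinite fees & $2$ & same\\
\ref{t:tcr} & Total cost, randomized, lower & $\frac{\sqrt2+1}{2}-\frac{1}{(4+2\sqrt2)r-2}$ & $\frac{3r}{2r+1}$\\
\hline
\ref{t:mcub} & Maximum cost, deterministic, upper & $\max\{2,3-\frac2r\}$ & same\\
\ref{t:mc2} & Maximum cost, deterministic, lower & $2$ & same\\
\ref{t:mc3} & Maximum cost, deterministic, lower & $3-\frac{28}{r+10+\sqrt{r^2+20r-12}}$ & $3-\frac{4}{r+1}$\\
\ref{t:mcinf} & Maximum cost, randomized, lower, infinite fees & $2$ & same\\
\ref{t:mcr} & Maximum cost, randomized, lower & below $1.3$ & $\frac32$\\
\hline
\end{tabular}
\caption{Approximation ratios of strategyproof one-facility mechanisms, with $r=r_e$. In both papers the lower bounds are proved for two agents and a suitable fee function.}
\label{tab}
\end{table}

Several ideas are borrowed. The half-line property is single-crossing, and the group strategyproofness of median rules on single-crossing domains is due to Saporiti and Tohm\'e \cite{st}; see also \cite{saporiti}. Inequality \eqref{loss} below is implicit in \cite{ma}. Charging the optimum to half of the agents, as in \eqref{base}, is familiar from metric distortion \cite{abp}. Fee functions with two cheap locations come from \cite{ma}, and starting with two agents near their midpoint is the device used for candidate locations in \cite{tang,walsh}.

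An earlier version \cite{ma1} of \cite{ma} already stated the lower bound $3-4/(r_e+1)$ for both objectives, and for the total cost it used the same fee function as we do. The revised version has the weaker bounds of Table \ref{tab} in their place. So Theorems \ref{t:lb} and \ref{t:mc3} recover the values first announced there.

Section \ref{s:model} fixes the model and Section \ref{s:struct} gives two lemmas. Sections \ref{s:tc} and \ref{s:mc} deal with the total and the maximum cost, and Section \ref{s:con} concludes.

\section{Model}\label{s:model}

There are $n$ agents with position profile $\x=(x_1,\dots,x_n)$, indexed so that $x_1\le\dots\le x_n$. An \emph{entrance fee function} is a map $e:\R\to[0,\infty]$ that is finite somewhere. With the facility at $\ell$, an agent at $x$ pays
\[
\cost(x,\ell)=|x-\ell|+e(\ell).
\]
The \emph{total cost} is $TC(\x,\ell)=\sum_i\cost(x_i,\ell)$, and the \emph{maximum cost} is $MC(\x,\ell)=\max_i\cost(x_i,\ell)$.

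Let $e_{\max}$ and $e_{\min}$ be the supremum and infimum of $e$. The \emph{max-min ratio} is $r_e=e_{\max}/e_{\min}$, with $r_e=1$ for constant $e$ and $r_e=\infty$ if $e_{\min}=0<e_{\max}$. We read $1/\infty$ as $0$, and other formulas at $r_e=\infty$ as limits.

A position \emph{ranks} locations by cost and breaks ties by a fixed order common to all positions. In \cite{ma} this order is smaller fee first, then rightmost. The top-ranked location of $x$ is its \emph{optimal location} $x^*$, and $C(x)=\cost(x,x^*)$ is its \emph{optimal cost}. The mechanisms of \cite{ma} are defined only when $x^*$ exists for every $x$, and we assume this throughout. With their tie-breaking order it holds, for example, for every lower semicontinuous $e$.

A \emph{mechanism} knows $e$ and maps the reported profile to a location or, if it is randomized, to a distribution over locations. In the latter case all costs, including $MC$, are replaced by their expectations. A mechanism is \emph{strategyproof} if no agent can lower her cost by misreporting. It is \emph{group strategyproof} if no coalition can strictly lower the cost of all its members by misreporting. Its \emph{approximation ratio} on $e$ is the supremum over profiles of its objective value divided by the optimal one. A lower bound for one $e$ is also a lower bound for mechanisms that must handle all fee functions.

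The mechanism $m_i$ outputs the optimal location of the $i$th smallest report. The \emph{median mechanism} is $m_{med}$, where $med=\lceil n/2\rceil$.

\section{Structural Properties}\label{s:struct}

The triangle inequality and the bound $C(y)\le e(y)\le e_{\max}$ give, for all $x,y,\ell\in\R$,
\begin{equation}\label{basic}
\cost(x,y^*)\le|x-y|+C(y)
\qquad\text{and}\qquad
C(y)/r_e\le e(\ell).
\end{equation}
A \emph{half-line} is an open or closed ray in $\R$.

\begin{lemma}\label{l:half}
Let $a\ne b$ have finite fees. The set of positions that rank $b$ above $a$ is a half-line, the empty set, or $\R$.
\end{lemma}
\begin{proof}
The function $g(x)=|x-a|-|x-b|+e(a)-e(b)$ is monotone. The set is $\{g\ge0\}$ if $b$ wins ties against $a$, and $\{g>0\}$ otherwise.
\end{proof}

For lower bounds we use, with $d\ge0$ and $s\in[1,\infty]$, the fee function
\[
e_{d,s}(\ell)=\begin{cases}d,&\ell\in\{-1,1\},\\ d+s,&\text{otherwise.}\end{cases}
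\]
It has max-min ratio $1+s/d$, which is $\infty$ when $d=0$, and it has $C(0)=d+1$.

The next lemma is not needed for the Main Theorem. The \emph{mirror image} of a two-agent mechanism $f$ is $(y_1,y_2)\mapsto-f(-y_2,-y_1)$. If $e$ is an even function, mirroring preserves strategyproofness and both approximation ratios.

\begin{lemma}\label{l:mirror}
Let $e$ be even, let $t>0$, and let $f$ be a strategyproof mechanism for two agents, possibly randomized. After replacing $f$ by its mirror image if necessary,
\[
\cost(-t,f(y,t))\ge\max\{t,C(0)\}\qquad\text{for all }y\le t.
\]
\end{lemma}
\begin{proof}
At any location $\ell$, the average cost of agents at $-t$ and $t$ is $\max\{t,|\ell|\}+e(\ell)\ge\max\{t,C(0)\}$. So on the profile $(-t,t)$ one of them pays at least $\max\{t,C(0)\}$ in expectation. After mirroring, this is the agent at $-t$. Reporting $y$ cannot lower her cost.
\end{proof}

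\section{Utilitarian Version with One Facility}\label{s:tc}

All ratios in this section are for the total cost.

\subsection{Deterministic Mechanisms}

\begin{theorem}\label{t:gsp}
Each mechanism $m_i$ is group strategyproof.
\end{theorem}
\begin{proof}
Suppose a coalition changes the $i$th smallest report from $y$ to $z$, and all its members strictly gain. Let $H$ be the set of positions that rank $z^*$ above $y^*$. It contains $z$ but not $y$, so it is a half-line by Lemma \ref{l:half}. To bring the $i$th smallest report into a half-line, the coalition must increase the number of reports in it. This is impossible, because the true positions of all its members already lie in $H$.
\end{proof}

\begin{theorem}\label{t:ub}
For every $n$ and $e$, the approximation ratio of $m_{med}$ is at most $3-\frac{4}{r_e+1}\le3$.
\end{theorem}
\begin{proof}
Let $y=x_{med}$ and $C=C(y)$. Take any location $\ell$ with finite fee $E=e(\ell)$. By \eqref{basic}, and because a median minimizes the sum of distances,
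\begin{equation}\label{loss}
TC(\x,y^*)\le\sum_i|x_i-y|+nC\le\sum_i|x_i-\ell|+nC=TC(\x,\ell)+n(C-E).
\end{equation}
At least half of the agents are at $y$ or on the far side of $y$ from $\ell$. Each of them travels at least $|y-\ell|$, and $|y-\ell|\ge C-E$ by the definition of $C$. Hence
\begin{equation}\label{base}
TC(\x,\ell)\ge nE+\frac n2(C-E)=\frac n2(C+E).
\end{equation}
Put $\theta=\frac{r_e-1}{r_e+1}\ge0$. The inequality $C/r_e\le E$ from \eqref{basic} rearranges to $C-E\le\theta(C+E)$. Therefore
\[
TC(\x,y^*)\le(1+2\theta)\,TC(\x,\ell)=\Bigl(3-\frac4{r_e+1}\Bigr)TC(\x,\ell).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:lb}
For every $\alpha\in[1,\infty]$ there is a bounded $e$ with $r_e=\alpha$ on which every deterministic strategyproof mechanism for two agents has ratio at least $3-\frac{4}{\alpha+1}$. In particular, no such mechanism has ratio less than $3$ over all fee functions.
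\end{theorem}
\begin{proof}
The case $\alpha=1$ is trivial. Otherwise take $e=e_{d,1}$ with $d=1/(\alpha-1)$, and let $0<\epsilon<1$. An agent at $-\epsilon$ pays $d+1-\epsilon$ at the location $-1$ and at least $d+1$ anywhere else.

The output on $(-\epsilon,\epsilon)$ cannot be both $-1$ and $1$, so by symmetry assume that it is not $-1$. Then the output on $\x=(-1,\epsilon)$ is not $-1$ either, or the agent at $-\epsilon$ would gain by reporting $-1$. Now
\[
TC(\x,-1)=2d+1+\epsilon,\qquad TC(\x,1)=2d+3-\epsilon,\qquad TC(\x,\ell)\ge2(d+1)+1\quad(\ell\ne\pm1).
\]
So the ratio is at least $\frac{2d+3-\epsilon}{2d+1+\epsilon}$, which tends to $\frac{2d+3}{2d+1}=3-\frac4{\alpha+1}$ as $\epsilon\to0$.
\end{proof}

This completes the proof of the Main Theorem. Theorem \ref{t:lb} implies the corresponding bound of \cite{ma} because $\sqrt{\alpha^2+10\alpha-7}\le3\alpha-1$; the squares differ by $8(\alpha-1)^2$. The improvement is strict for $1<\alpha<\infty$.

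The argument of \cite{ma} passes through the profile $(-1,1)$ and raises the high fee until the output there is forced to be $\pm1$. Starting from $(-\epsilon,\epsilon)$ makes this unnecessary, since we never need to know the output on that profile.

Slightly more careful counting gives the exact ratio for every $n$.

\begin{proposition}\label{p:n}
Let $n\ge2$, $k=\lfloor n/2\rfloor$, $\alpha\in(1,\infty]$, $d=1/(\alpha-1)$, and
\[
\rho=\frac{nd+n+k}{nd+n-k}.
\]
The ratio of $m_{med}$ is at most $\rho$ whenever $r_e=\alpha$. On $e_{d,1}$, every deterministic strategyproof mechanism for $n$ agents has ratio at least $\rho$. For even $n$, we have $\rho=3-\frac4{\alpha+1}$.
\end{proposition}
\begin{proof}
Keep the notation of Theorem \ref{t:ub} and put $\delta=C-E$. If $n$ is odd, the median agent pays no more at $y^*$ than at $\ell$, and $y$ is a median of the other $2k$ agents. So for either parity the argument for \eqref{loss} gives $TC(\x,y^*)\le TC(\x,\ell)+2k\delta$. We may assume $\delta>0$. At least $n-k$ agents are at $y$ or on its far side from $\ell$, and \eqref{basic} gives $E\ge d\delta$. Thus $TC(\x,\ell)\ge nE+(n-k)\delta\ge(nd+n-k)\delta$, which proves the upper bound.

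For the lower bound, let $0<\epsilon<1$. Put $k$ agents at $-\epsilon$, $k$ agents at $\epsilon$, and the remaining agent, if any, at $0$. By symmetry assume that the output is not $-1$. Move the $k$ left agents to $-1$ one at a time. As in Theorem \ref{t:lb}, no move can make the output $-1$. On the final profile the total cost is
\begin{itemize}
\item at most $nd+(n-k)(1+\epsilon)$ at $-1$;
\item at least $nd+2k+(n-k)(1-\epsilon)$ at $1$;
\item at least $n(d+1)+k$ elsewhere, since the agents contain $k$ disjoint pairs at distance at least $1$.
\end{itemize}
Letting $\epsilon\to0$ gives the ratio $\rho$. For even $n$ it equals $\frac{2d+3}{2d+1}$.
\end{proof}

\subsection{Randomized Mechanisms}

The \emph{random dictator} mechanism outputs $x_i^*$ for a uniformly random agent $i$. Its ratio $3-2/n$ is known for metric preferences \cite{ap}, and the usual triangle-inequality argument applies with fees.

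\begin{theorem}\label{t:rd}
Random dictator is strategyproof, and its approximation ratio over all fee functions is exactly $3-\frac2n$.
\end{theorem}
\begin{proof}
An agent's report matters only when she is drawn, and then the truth gives her optimal location. Fix $\ell$ and put $c_i=\cost(x_i,\ell)$. We have $\cost(x_i,x_i^*)\le c_i$, and for $j\ne i$, by \eqref{basic},
\[
\cost(x_j,x_i^*)\le|x_j-x_i|+c_i\le c_j+2c_i.
\]
Summing over all $i$ and $j$ gives $\sum_iTC(\x,x_i^*)\le(3n-2)\,TC(\x,\ell)$. Divide by $n$.

For tightness, take $e_{0,1}$ with one agent at $-\epsilon$ and $n-1$ agents at $1$. The location $1$ has total cost $1+\epsilon$. With probability $1/n$ the mechanism outputs $-1$ instead, at total cost $2n-1-\epsilon$. Let $\epsilon\to0$.
\end{proof}

The next bound is the one for candidate locations \cite{ffg}.

\begin{theorem}\label{t:tcinf}
On $e_{0,\infty}$, every randomized strategyproof mechanism for two agents has ratio at least $2$.
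\end{theorem}
\begin{proof}
A mechanism $f$ with finite ratio outputs $\pm1$ almost surely. Apply Lemma \ref{l:mirror} with $t=\epsilon\in(0,1)$. An agent at $-\epsilon$ pays $1-\epsilon$ at $-1$ and $1+\epsilon$ at $1$, and $C(0)=1$. Hence
\begin{equation}\label{half}
\Pr[f(y,\epsilon)=1]\ge\tfrac12\qquad\text{for all }y\le\epsilon.
\end{equation}
On $(-1,\epsilon)$ the total cost is $1+\epsilon$ at $-1$ and $3-\epsilon$ at $1$. The ratio is therefore at least $2/(1+\epsilon)$. Let $\epsilon\to0$.
\end{proof}

For finite fees, \cite{ma} discretizes the output distribution on each of three profiles. Convexity removes the need for this.

\begin{theorem}\label{t:tcr}
For every $\alpha\in[1,\infty]$ there is a bounded $e$ with $r_e=\alpha$ on which every randomized strategyproof mechanism for two agents has ratio at least $\frac{3\alpha}{2\alpha+1}$.
\end{theorem}
\begin{proof}
Assume $\alpha>1$, and take $e_{d,1}$ with $d=1/(\alpha-1)$. Let $\x=(-1,\frac13)$. Its midpoint is $-\frac13$, so $TC(\x,\ell)\ge2\,\cost(-\frac13,\ell)$ for every $\ell$. By Lemma \ref{l:mirror} with $t=\frac13$ and $y=-1$, the expected total cost on $\x$ is at least $2(d+1)$. Since $TC(\x,-1)=2d+\frac43$, the ratio is at least $\frac{3d+3}{3d+2}=\frac{3\alpha}{2\alpha+1}$.
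\end{proof}

This bound equals $1+\frac{\alpha-1}{2\alpha+1}$. The bound of \cite{ma} equals $1+\frac{\alpha-1}{(2+2\sqrt2)\alpha-\sqrt2}$, which has a larger denominator for every finite $\alpha\ge1$.

\section{Egalitarian Version with One Facility}\label{s:mc}

All ratios in this section are for the maximum cost. The first theorem is proved in \cite{ma} for $i=1$.

\begin{theorem}\label{t:mcub}
For every $n$, $e$ and $i$, the approximation ratio of $m_i$ is at most $\max\{2,3-\frac2{r_e}\}\le3$.
\end{theorem}
\begin{proof}
Fix $\ell$ with finite fee, and put $M=MC(\x,\ell)$, $L=x_n-x_1$ and $C=C(x_i)$. Then $M\ge L/2+e(\ell)$ and $M\ge C$. By \eqref{basic},
\[
MC(\x,x_i^*)\le L+C\le2M-2e(\ell)+C\le2M+\Bigl(1-\frac2{r_e}\Bigr)C\le\max\Bigl\{2,3-\frac2{r_e}\Bigr\}M.\qedhere
\]
\end{proof}

Theorems \ref{t:mc2} and \ref{t:mcr} below are the arguments of Procaccia and Tennenholtz \cite{pt}, run at distances so large that bounded fees are negligible. They apply to every max-min ratio, since each $\alpha\in[1,\infty]$ is attained by a constant function or by some $e_{d,1}$.

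\begin{theorem}\label{t:mc2}
On every bounded $e$, every deterministic strategyproof mechanism for two agents has ratio at least $2$.
\end{theorem}
\begin{proof}
Let $\ell$ be the output on $(-t,t)$, where $t>0$. Assume $\ell\ge0$; the other case is symmetric. On the profile $(-t,\ell)$, the second agent can report $t$ and pay at most $e_{\max}$. So the output on this profile is within distance $e_{\max}$ of $\ell$. With $L=t+\ell\ge t$, the first agent pays at least $L-e_{\max}$, while the midpoint has maximum cost at most $L/2+e_{\max}$. Let $t\to\infty$.
\end{proof}

\begin{theorem}\label{t:mc3}
For every $\alpha\in[1,\infty]$ there is a bounded $e$ with $r_e=\alpha$ on which every deterministic strategyproof mechanism for two agents has ratio at least $3-\frac4{\alpha+1}$.
\end{theorem}
\begin{proof}
Assume $\alpha>1$, and take $e_{d,2}$ with $d=2/(\alpha-1)$. Let $\x=(-2,\epsilon)$ with $0<\epsilon<1$. Since $\cost(-\epsilon,-1)<C(0)$, Lemma \ref{l:mirror} with $t=\epsilon$ lets us assume that the output on $\x$ is not $-1$. We have
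\[
MC(\x,-1)=d+1+\epsilon,\qquad MC(\x,1)=d+3,\qquad MC(\x,\ell)\ge(d+2)+1\quad(\ell\ne\pm1).
\]
Letting $\epsilon\to0$ gives the ratio $\frac{d+3}{d+1}=3-\frac4{\alpha+1}$.
\end{proof}

This implies the bound of \cite{ma} because $\sqrt{\alpha^2+20\alpha-12}\le6\alpha-3$; the squares differ by $7(\alpha-1)(5\alpha-3)$.

\smallskip\noindent
\textbf{Lower bounds for randomized mechanisms.}
The first of these is the bound for candidate locations in \cite{tang}.

\begin{theorem}\label{t:mcinf}
On $e_{0,\infty}$, every randomized strategyproof mechanism for two agents has ratio at least $2$.
\end{theorem}
\begin{proof}
As in Theorem \ref{t:tcinf}, we may assume that the output is $\pm1$ and that \eqref{half} holds. On $(-2,\epsilon)$ the maximum cost is $1+\epsilon$ at $-1$ and $3$ at $1$. The ratio is therefore at least $2/(1+\epsilon)$. Let $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{t:mcr}
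On every bounded even $e$, every randomized strategyproof mechanism for two agents has ratio at least $\frac32$.
\end{theorem}
\begin{proof}
For $t>0$ and $\x=(-3t,t)$ we have $MC(\x,\ell)=2t+\cost(-t,\ell)$ for every $\ell$. By Lemma \ref{l:mirror}, the expected maximum cost on $\x$ is at least $3t$. The optimum is at most $2t+e_{\max}$. Let $t\to\infty$.
\end{proof}

The corresponding bound in \cite{ma} is at most $(24\sqrt2+27)/47<1.3$ for every max-min ratio.

\section{Conclusions and Future Work}\label{s:con}

The main theorem of the entrance fee model follows from one half-line, the two inequalities \eqref{loss} and \eqref{base}, and one misreport. The same arguments show that, for the total cost, the median mechanism is an optimal deterministic strategyproof mechanism for every number of agents, in the worst case over fee functions with a given max-min ratio.

Our bounds leave two gaps for one facility. For the maximum cost with two agents and $2<r_e<\infty$, the best deterministic ratio lies between $\max\{2,3-\frac4{r_e+1}\}$ and $3-\frac2{r_e}$. For both objectives, it remains to determine the best randomized ratio as a function of $r_e$.

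\begin{thebibliography}{99}

\bibitem{abp} E. Anshelevich, O. Bhardwaj and J. Postl. Approximating optimal social choice under metric preferences. In \emph{AAAI}, 2015.

\bibitem{ap} E. Anshelevich and J. Postl. Randomized social choice functions under metric preferences. \emph{Journal of Artificial Intelligence Research}, 58:797--827, 2017.

\bibitem{ffg} M. Feldman, A. Fiat and I. Golomb. On voting and facility location. In \emph{ACM EC}, pages 269--286, 2016.

\bibitem{ma} M. Ma, M. Xiao, T. Bai and B. Khoussainov. Facility location games beyond single-peakedness: the entrance fee model. arXiv:2204.11282, revised version, to which all theorem numbers refer. Conference version: Facility location games with entrance fees, \emph{AAAI}, 2023.

\bibitem{ma1} M. Ma, M. Xiao, T. Bai and B. Khoussainov. Facility location with entrance fees. Earlier version of arXiv:2204.11282, 2022.

\bibitem{moulin} H. Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35:437--455, 1980.

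\bibitem{pt} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In \emph{ACM EC}, pages 177--186, 2009.

\bibitem{saporiti} A. Saporiti. Strategy-proofness and single-crossing. \emph{Theoretical Economics}, 4:127--163, 2009.

\bibitem{st} A. Saporiti and F. Tohm\'e. Single-crossing, strategic voting and the median choice rule. \emph{Social Choice and Welfare}, 26:363--383, 2006.

\bibitem{tang} Z. Tang, C. Wang, M. Zhang and Y. Zhao. Mechanism design for facility location games with candidate locations. arXiv:2010.09640, 2020.

\bibitem{walsh} T. Walsh. Strategy proof mechanisms for facility location at limited locations. arXiv:2009.07982, 2020.

\end{thebibliography}
\end{document}
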